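# What Is a Second Stone Worth? The Exact Rate of Deterministic Multi-Snapshot Methods in Non-Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The DAVIS method of Liu et al. (2022) combines random sampling with two deterministic devices, a second snapshot and a compensated gradient estimator. We ask how much such devices can gain without sampling. Suppose that the $n$ component gradients of an epoch are shared equally among $q$ adaptively chosen snapshots. We prove that the minimax error of deterministic methods after $S$ epochs is $(c_q^2+o(1))LR^2/S^2$, uniformly in $n$ and $q$, where $c_q$ is an explicit integral. One snapshot gives the known constant $1$, two give exactly $1/2$, and the constant decreases to $\pi^2/96$ as $q\to\infty$. The upper bound comes from a new cyclic algorithm for composite problems. Asymptotically it needs up to about $3.12$ times fewer component gradients than the optimal full-gradient methods OGM and OptISTA. The lower bound covers arbitrary adaptive choices of points and mini-batches. The case $q=n$ determines the leading constant in the deterministic oracle complexity of smooth convex finite sums for every $n$.

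## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ F(x)=\frac1n\sum_{i=1}^n f_i(x)+h(x),\tag{1}$$

with smooth convex components $f_i$ and a known convex regularizer $h$. Let $L$ be the smoothness constant and $R$ a bound on the distance from the starting point to a minimizer. We measure work in epochs of $n$ component gradients.

After $S$ epochs, accelerated full-gradient methods (Nesterov, 1983; Beck & Teboulle, 2009) guarantee error about $2LR^2/S^2$. OGM (Drori & Teboulle, 2014; Kim & Fessler, 2016) and its composite counterpart OptISTA (Jang et al., 2023) reduce this to $LR^2/S^2$. That constant is optimal for the full-gradient oracle (Drori, 2017).

Randomized methods gain a further factor of order $n$ after a short initial stage (Song et al., 2020). Liu et al. (2022) proposed DAVIS to obtain this factor from the first epoch, by adding a second snapshot and a compensation term to accelerated SVRG. We take our question from their design and use none of their theorems.

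**Motivations:** (**I**) A snapshot costs gradient evaluations, so one and two snapshots should be compared at equal cost. **What is each additional snapshot worth, once its effect is separated from that of sampling?**

(**II**) The deterministic version of an SVRG-type method is usually taken to be its full-batch limit, as in Remark 3 of Liu et al. (2022). Woodworth & Srebro (2016) proved that full-batch acceleration is optimal among deterministic methods up to a constant factor. **Is the full batch really the best deterministic use of an epoch, and if not, what is?**

**Our Main Contributions:** For an integer $q\ge1$, define

$$c_q=\int_0^1\sqrt{\frac1q+\frac{(q-1)(q-2)}{6q^2\,(2-t^2)}}\;dt.\tag{2}$$

The integrand decreases with $q$. Hence $c_q$ decreases from $c_1=1$ and $c_2=1/\sqrt2$ to $\pi/(4\sqrt6)$.

- We give a deterministic algorithm with $q$ snapshots per epoch whose error is at most $c_q^2LR^2/(S-2\ln S-5)^2$ (Theorem 3.6).
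- We prove that no deterministic method with $q$ snapshots per epoch has a smaller leading constant, even when $h=0$ (Theorem 4.2).

To our knowledge, both results are new for every $q\ge2$.

*Table 1. Leading constant in the error bound $\mathrm{const}\cdot LR^2/S^2$. Every column uses $nS$ component gradients.*

| Algorithm | AGD, FISTA | OGM, OptISTA | This paper | This paper | This paper | This paper |
|---|---|---|---|---|---|---|
| Snapshots per epoch | 1 | 1 | 2 | 3 | 10 | $q\to\infty$ |
| Constant | 2 | 1 | $1/2$ | $\approx0.356$ | $\approx0.174$ | $\pi^2/96\approx0.103$ |
| Matching lower bound | – | Drori (2017) | Thm. 4.2 | Thm. 4.2 | Thm. 4.2 | Thm. 4.2 |

## 2. Related Work

Norms are Euclidean, and the starting point is $0$.

**Assumption 2.1.** Each $f_i$ is convex with $L$-Lipschitz gradient. The function $h$ is proper, closed and convex. The objective $F$ has a minimizer $x^*$ with $\|x^*\|\le R$.

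**Definition 2.2** ($q$-snapshot method). Let $n=qb$ for positive integers $q,b$. A *$q$-snapshot method* is a deterministic algorithm that knows $h,L,R$ and works in rounds. In each round it chooses a point $x$, called a snapshot, and a set $I$ of at most $b$ indices. It then receives $f_i(x)$ and $\nabla f_i(x)$ for all $i\in I$. Its choices and its output $\hat x$ may depend arbitrarily on earlier answers. An epoch consists of $q$ rounds.

The normalized minimax error after $S$ epochs is

$$\mathcal E_{n,q}(S)=\sup_d\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \frac{F(\hat x)-F(x^*)}{LR^2}.$$

By rescaling, it does not depend on $L$ or $R$. Every deterministic incremental first-order method is an $n$-snapshot method.

### 2.1. Deterministic Incremental Methods

Tables of cyclically refreshed gradients go back to IAG (Blatt et al., 2007); see Zhu et al. (2026) for a recent analysis. The algorithmic result closest to ours in spirit is DIAG (Mokhtari et al., 2018). It stores one point per component and provably improves on unaccelerated gradient descent for strongly convex sums. Per-component points also appear in the randomized accelerated method of Lan & Zhou (2018).

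The closest lower bound is Theorem 3 of Woodworth & Srebro (2016), which gives $\Omega(n\sqrt{LR^2/\epsilon})$ queries for deterministic methods. We borrow their idea of hiding couplings in components that are not being queried.

### 2.2. Exactly Optimal First-Order Methods

Exact minimax rates are known in several settings with one smooth function, possibly plus a proximal term. Besides the works cited above, see Drori (2026), Grimmer et al. (2026) and Upadhyaya et al. (2026).

Our analysis uses the gradient-step points familiar from OGM. Choosing each query to cancel a term in the proof is in the spirit of Drori & Taylor (2020). One part of our hard instance is a smoothed maximum of affine functions, as in Guzmán & Nemirovski (2015) and Drori (2017).

## 3. An Optimal Deterministic Multi-Snapshot Algorithm

This section presents Cyclic Acceleration with Staggered Snapshots (CASS). Split the components into $q$ groups of size $b$. Let $\varphi_j$ be the average of group $j$ divided by $L$, and put $\varphi_0=qh/L$. Then $\varphi_1,\dots,\varphi_q$ are $1$-smooth and $\sum_{j=0}^q\varphi_j=qF/L$.

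### 3.1. Main Ideas of CASS

An accelerated method builds a weighted average of linear lower models. CASS keeps a separate average for each $\varphi_j$, whose weight $v_j$ grows to $1$. Since the groups are visited at different times, these weights are out of step.

We compensate by filling the missing weight $1-v_j$ with a hypothetical gradient $g_j$, chosen in the least favorable way. The next snapshot is then placed so that no oracle answer can make this worst case worse. This is possible as long as a certain quadratic form is concave. The resulting speed limit on the weights produces the integral (2).

### 3.2. Weight Schedule in the Outer Loop

Put

$$\kappa=\frac{(q-1)(q-2)}{12q^2},\qquad \chi(v)=v(2-v),\qquad m(v)=\frac1{4qv}+\frac{\kappa}{2\chi(v)}\quad(0<v\le1).$$

The substitution $v=t^2$ gives $c_q=\int_0^1\sqrt{m(v)}\,dv$. For a parameter $N\ge1$, let $\eta=N/q$ and define

$$\theta(s)=\frac1N\quad(s\le0),\qquad \theta(s+1)=\min\Big\{1,\ \theta(s)+\frac1{\sqrt{2N\,m(\theta(s-1))}}\Big\}\quad(s=0,1,\dots).\tag{3}$$

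Extend $\theta$ to $\mathbb R$ by linear interpolation between integers.

### 3.3. Update Scheme in the Inner Loop

For each $j\in\{0,\dots,q\}$, CASS stores a weight $v_j$, a point $u_j$ and a weighted gradient sum $P_j$. Write $P=\sum_{j=0}^qP_j$, $\chi_j=\chi(v_j)$ and $w_j=v_ju_j-(1-v_j)P_j$.

**Definition 3.1** (Compensated gradients). With sums over $1\le j\le q$, set

$$\bar z=\eta\,\frac{\sum_j(v_j-v_0)(v_0u_0-w_j)/\chi_j-P}{1-\eta\sum_j(v_j-v_0)^2/\chi_j},\qquad \bar g_j=\frac{v_0u_0+(v_j-v_0)\bar z-w_j}{\chi_j},\qquad \bar g_0=-\sum_j\bar g_j.$$

**Definition 3.2** (Advance). Let $\iota=1$ if $i\ge1$ and $\iota=0$ if $i=0$. The operation $\mathrm{Advance}(i,v^+,\lambda)$ sets $\Delta=v^+-v_i$ and computes

$$y=\lambda\bar g_i+\frac{v_iu_i+\Delta\big[\bar z-\iota\,(P_i+(1-v_i)\bar g_i)\big]}{v^+}.\tag{4}$$

It takes $\gamma=\nabla\varphi_i(y)$ if $i\ge1$, and $\gamma=(y-\mathrm{prox}_{\lambda\varphi_0}(y))/\lambda$ if $i=0$. It then updates

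$$u_i\leftarrow y-\lambda\gamma,\qquad P_i\leftarrow P_i+\Delta\gamma,\qquad v_i\leftarrow v^+.$$

**Algorithm 1** (CASS). Input: $S$ and $N$.

1. For $1\le j\le q$, set $\gamma_j=\nabla\varphi_j(0)$ and $u_j=-\gamma_j$.
2. Set $u_0=\mathrm{prox}_{\varphi_0/q}\big(-\frac1q\sum_{j\ge1}\gamma_j\big)$ and $\gamma_0=-qu_0-\sum_{j\ge1}\gamma_j$.
3. For $0\le j\le q$, set $v_j=1/N$ and $P_j=\gamma_j/N$.
4. For $k=1,\dots,q(S-1)$, let $t=k/q$ and choose $i\in\{1,\dots,q\}$ with $i\equiv k \pmod q$. Perform, in this order:
   - $\mathrm{Advance}\big(0,\ \theta(t-1),\ v_i/(q\,\theta(t-1))\big)$;
   - $\mathrm{Advance}\big(i,\ \theta(t-\tfrac12),\ 1\big)$.
5. Output $\hat x=u_0$.

This is a $q$-snapshot method that uses $S$ epochs. Each call recomputes the quantities it needs from Definition 3.1. For this it suffices to maintain $P$, the vectors $\sum_j v_j^lw_j/\chi_j$ for $l=0,1$, and the scalars $\sum_jv_j^l/\chi_j$ for $l=0,1,2$. A round therefore costs $b$ gradients, one proximal step and $O(d)$ further operations.

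### 3.4. Convergence Guarantees

For the analysis, attach a value to each stored point:

$$r_0=\varphi_0(u_0),\qquad r_j=\varphi_j(y)-\tfrac12\|\nabla\varphi_j(y)\|^2\quad(j\ge1),$$

where $y$ is the latest snapshot of group $j$. Also keep an intercept $\beta_j$. It starts at $(r_j-\langle\gamma_j,u_j\rangle)/N$, and each advance of $j$ adds $\Delta(r_j-\langle\gamma,u_j\rangle)$, evaluated after the update.

For $g=(g_1,\dots,g_q)$, let

$$g_0=-\sum_{j\ge1}g_j,\qquad \hat g_j=P_j+(1-v_j)g_j,\qquad z(g)=-\eta\sum_{j=0}^q\hat g_j.$$

Our potential is the maximum over $g$ of

$$\Phi(g)=\sum_{j=0}^q\big[v_j(r_j-\langle g_j,u_j\rangle)-\beta_j\big]+\frac{\|z(g)\|^2}{2\eta}+\frac12\sum_{j=1}^q\big(\|\hat g_j\|^2-\|g_j\|^2\big).\tag{5}$$

#### 3.4.1. Core Lemmas

The proofs are in Appendix B.

**Lemma 3.3** (Weight schedule). *On each interval $[a,a+1]$, the function $\theta$ is nondecreasing and Lipschitz with constant $(2Nm(\theta(a)))^{-1/2}$. Moreover, $\theta(s)=1$ for every integer $s\ge c_q\sqrt{2N}+\ln N$.*

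**Lemma 3.4** (One step). *Throughout Algorithm 1, Definition 3.1 is well posed and $\bar g$ is the unique maximizer of $\Phi$. No call to Advance increases $\max_g\Phi(g)$.*

**Lemma 3.5** (First and last states). *After initialization, $\max_g\Phi(g)\le0$. If $\max_g\Phi(g)\le0$ and all weights equal $1$, then $F(u_0)-F(x)\le L\|x\|^2/(2N)$ for every $x$.*

#### 3.4.2. Convergence Result

**Theorem 3.6.** *Let Assumption 2.1 hold and let $S\ge12$. With $N=(S-2\ln S-5)^2/(2c_q^2)$, Algorithm 1 satisfies*

$$F(\hat x)-F(x^*)\le\frac{c_q^2\,L\|x^*\|^2}{(S-2\ln S-5)^2}.$$

**Remark 1.** The overhead of $2\ln S+5$ epochs does not depend on $n$, $q$ or $d$. The algorithm needs $L$ and $S$, but not $R$. It uses neither restarts nor added regularization.

### 3.5. Comparison with Existing Algorithms

- **DAVIS** evaluates the full gradient at each of its two snapshots. CASS evaluates a different part of the data at each snapshot, so additional snapshots cost no additional gradients.
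- **IAG and DIAG** aggregate the most recent gradients. CASS aggregates the compensated gradients $\bar g_j$, which account for the different ages of the stored information.
- **OGM and OptISTA** need $O(d)$ memory and at most one proximal step per epoch. CASS needs $O(qd)$ memory and $q$ proximal steps, and has a smaller leading constant for every $q\ge2$.

## 4. A Matching Lower Bound

### 4.1. Main Ideas of the Construction

The adversary introduces one new coordinate per round. Each component acts in two ways. On the coordinates of rounds in which it is queried, it is a smoothed maximum of affine functions. On each run of rounds in which it is not queried, it penalizes the variance of the corresponding coordinates.

These two parts use disjoint round coordinates, so each can use the whole smoothness budget. They account for the two terms under the square root in (2).

The main difficulty is that the method chooses its mini-batches adaptively. We show that no choice makes the quadratic part asymptotically weaker than it is under cyclic order.

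A *schedule* is a sequence $I_1,\dots,I_M$ of $b$-element subsets of $\{1,\dots,n\}$, with $M\ge2q$. We require that its first $q$ sets partition $\{1,\dots,n\}$, and that its last $q$ sets do too. These two groups of positions are the left and right *pads*.

A *gap* of $i$ is a maximal nonempty interval of positions $s$ with $i\notin I_s$. For $\xi\in\mathbb R^M$, let $\bar\xi_B$ be its mean on $B$, and put

$$\mathrm{var}_B(\xi)=\sum_{s\in B}(\xi_s-\bar\xi_B)^2,\qquad \mathcal D(\xi)=\frac1b\sum_{i=1}^n\ \sum_{B\text{ gap of }i}\mathrm{var}_B(\xi).$$

**Lemma 4.1** (Gap inequality). *Let $q\ge3$. For every schedule and every $\xi$ equal to $1$ on the left pad and $0$ on the right pad,*

$$\mathcal D(\xi)\ge\frac{q(q-1)(q-2)}{12M}.$$

### 4.2. The Exact Rate

**Theorem 4.2.** *Uniformly over all $q\ge1$ and all multiples $n$ of $q$,*

$$\lim_{S\to\infty}S^2\,\mathcal E_{n,q}(S)=c_q^2.$$

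*The same limit holds when instances are restricted to $h=0$.*

Lemma 4.1 and Theorem 4.2 are proved in Appendix C.

**Remark 2.** Taking $q=n$, the deterministic incremental complexity of Problem (1) is

$$(c_n+o(1))\,n\sqrt{LR^2/\epsilon}\qquad(\epsilon\to0).$$

For $n=2$, the full factor $n$ in the rate $1/(nS^2)$ is available without sampling. For general $n$, deterministic devices improve the leading error constant of OGM by at most $96/\pi^2\approx9.73$, and this limit is sharp.

### 4.3. Equality-Constrained Problems

Liu et al. (2022) also consider minimizing $\frac1n\sum_if_i(x)+h(w)$ subject to $Ax=w$. When $A$ and $h$ are known and only component queries are counted, the minimax constant for feasible outputs is again $c_q^2$. For the upper bound, run CASS with regularizer $h\circ A$ and output $(\hat x,A\hat x)$. For the lower bound, take $h=0$. This does not bound the cost of the data-free proximal subproblems involving $A$.

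## 5. Conclusions

At a fixed gradient budget, a second snapshot halves the asymptotic worst-case error of deterministic methods, and $q$ snapshots multiply it by exactly $c_q^2$. A fixed partition visited cyclically attains this value, so adaptive mini-batches bring no leading-order benefit. The lower bound is asymptotic in $S$ and uses a dimension of order $qS$. We do not determine the exact error at finite $S$.

## Appendix A: Preliminaries

**Property 1.** Let $\varphi$ be convex and $1$-smooth. To a point $y$ associate $\gamma=\nabla\varphi(y)$, $u=y-\gamma$ and $r=\varphi(y)-\frac12\|\gamma\|^2$. For any two such triples and any $x$,

$$r'\ge r+\langle\gamma,u'-u\rangle,\qquad\qquad \varphi(x)\le r+\tfrac12\|x-u\|^2.\tag{6}$$

The first inequality rearranges $\varphi(y')\ge\varphi(y)+\langle\gamma,y'-y\rangle+\frac12\|\gamma'-\gamma\|^2$. The second rearranges the descent lemma. Both are in Nesterov (2004, Theorem 2.1.5). The first also holds for $\varphi_0$, with $r=\varphi_0(u)$ and $\gamma\in\partial\varphi_0(u)$.

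**Property 2.** For finitely many affine functions $\ell_a$, the Moreau envelope

$$G(w)=\min_u\Big\{\max_a\ell_a(u)+\tfrac12\|u-w\|^2\Big\}$$

is convex and $1$-smooth. The minimum is attained at $u=w-\nabla G(w)$, and $\nabla G(w)$ is a convex combination of the slopes $\nabla\ell_a$. For every $a$, we have $\ell_a-\frac12\|\nabla\ell_a\|^2\le G\le\max_{a'}\ell_{a'}$.

## Appendix B: Proofs for Section 3

### Proof of Lemma 3.3

On $(0,1]$, the function $m$ is decreasing and $v\,m(v)$ is nondecreasing. A linear piece $[s,s+1]$ that meets $(a,a+1)$ has $s-1\le a$. By (3), its slope is at most $(2Nm(\theta(a)))^{-1/2}$.

Write $\theta_j=\theta(j)$ and suppose that $\theta_s<1$. For $0\le j<s$,

$$\sqrt{2N}\int_{\theta_j}^{\theta_{j+1}}\sqrt m\ \ge\ \sqrt{\frac{m(\theta_{j+1})}{m(\theta_{j-1})}}\ \ge\ \sqrt{\frac{\theta_{j-1}}{\theta_{j+1}}}\ \ge\ 1-\frac12\ln\frac{\theta_{j+1}}{\theta_{j-1}}.$$

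Summing over $j$ gives $c_q\sqrt{2N}>s-\ln N$. □

### Proof of Lemma 3.4

**Step 1: the weights in one round.** Consider round $k$, with $t=k/q$. Before the round, the weights $v_1,\dots,v_q$ are, in some order, the values of $\theta$ at

$$t-\tfrac32+\tfrac lq,\qquad l=0,\dots,q-1.\tag{7}$$

The active group $i$ has the smallest one, $\mu=\theta(t-\frac32)$. Let $\ell=(2Nm(\mu))^{-1/2}$. By Lemma 3.3, $\theta$ is $\ell$-Lipschitz on $[t-\frac32,t-\frac12]$. We will use the identities

$$\eta\ell^2\Big(\frac1{2\mu}+\frac{q\kappa}{\chi(\mu)}\Big)=1,\qquad \sum_{l=1}^{q-1}\Big(\frac lq-\frac12\Big)^2=q\kappa.\tag{8}$$

After the first call of the round, $v_0=\theta(t-1)$. Thus, both before and after the second call,

$$\sum_{j\ge1,\ j\ne i}\frac{(v_j-v_0)^2}{\chi_j}\le\frac{\ell^2q\kappa}{\chi(\mu)},\qquad \frac{(v_i-v_0)^2}{v_i}\le\frac{\ell^2}{4\mu}.\tag{9}$$

Since $\chi_i\ge v_i$, (8) and (9) give $\eta\sum_{j\ge1}(v_j-v_0)^2/\chi_j<1$ after every call. Initially this sum is $0$. So Definition 3.1 is well posed.

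**Step 2: the maximizer.** We have $z(g)=-\eta\big(P+\sum_{j\ge1}(v_0-v_j)g_j\big)$. The quadratic part of $\Phi$ is

$$\frac\eta2\Big\|\sum_{j\ge1}(v_0-v_j)g_j\Big\|^2-\frac12\sum_{j\ge1}\chi_j\|g_j\|^2.$$

It is negative definite by Step 1 and the Cauchy–Schwarz inequality. Furthermore,

$$\nabla_{g_j}\Phi=v_0u_0+(v_j-v_0)z(g)-w_j-\chi_jg_j.$$

Setting these gradients to zero gives Definition 3.1, with $\bar z=z(\bar g)$.

**Step 3: a quadratic majorant.** Consider a call $\mathrm{Advance}(i,v^+,\lambda)$, where now $0\le i\le q$. Write $v,u,r$ for the old data of index $i$, and mark new quantities by $+$. Fix $g$ and put $e=\gamma-g_i$.

By (6), $r^+\le r+\langle\gamma,u^+-u\rangle$. Hence the $i$-th bracket in (5) increases by at most $\langle e,v^+u^+-vu\rangle$. Also $\hat g_i^+=\hat g_i+\Delta e$ and $u^+=y-\lambda(g_i+e)$. It follows that $\Phi^+(g)\le\Omega(g,e)$, where

$$\Omega(g,e)=\Phi(g)+\big\langle e,\ v^+(y-\lambda g_i)-vu-\Delta(z(g)-\iota\hat g_i)\big\rangle+\Big(\frac{(\eta+\iota)\Delta^2}2-\lambda v^+\Big)\|e\|^2.$$

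Now regard $g$ and $e$ as independent variables. By Step 2 and (4), the gradient of $\Omega$ vanishes at $(\bar g,0)$, where $\Omega$ equals $\Phi(\bar g)$. It therefore suffices to prove that $\Omega$ is concave.

**Step 4: concavity for $i\ge1$.** Here $\lambda=1$. Replace the variable $g_i$ by $g'=g_i+e$. Twice the quadratic part of $\Omega$ is

$$\eta\Big\|\sum_{j\ne0,i}(v_0-v_j)g_j+(v_0-v)g'+(v^+-v_0)e\Big\|^2-\sum_{j\ne0,i}\chi_j\|g_j\|^2-K,$$

where

$$K=\chi(v)\|g'\|^2+\chi(v^+)\|e\|^2-2v(1-v^+)\langle g',e\rangle.$$

Since $0\le v(1-v^+)\le\min\{v(1-v),\,v^+(1-v^+)\}$, we have $K\ge v\|g'\|^2+v^+\|e\|^2$. By Cauchy–Schwarz, the form is nonpositive provided that

$$\eta\Big[\sum_{j\ne0,i}\frac{(v_j-v_0)^2}{\chi_j}+\frac{(v-v_0)^2}{v}+\frac{(v^+-v_0)^2}{v^+}\Big]\le1.$$

This follows from (8) and (9).

**Step 5: concavity for $i=0$.** Here $\lambda v^+=\mu/q$. The function $\theta$ is affine on $[t-1-\frac1q,\,t-1]$. The midpoint $t_c$ of this interval is the mean of the times (7). Hence

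$$\frac{v+v^+}2=\theta(t_c),\qquad \Delta=2\big(\theta(t-1)-\theta(t_c)\big)\le\frac\ell q.$$

Put $G=\sum_{j\ge1}g_j$, $e'=e-G/2$ and $a_j=\theta(t_c)-v_j$. Twice the quadratic part of $\Omega$ is

$$\eta\Big\|\sum_{j\ge1}a_jg_j+\Delta e'\Big\|^2-\Big[\sum_{j\ge1}\chi_j\|g_j\|^2-\frac{\mu}{2q}\|G\|^2+\frac{2\mu}q\|e'\|^2\Big].$$

The bracket is at least

$$\chi(\mu)\Big(\sum_j\|g_j\|^2-\frac{\|G\|^2}{2q}\Big)+\frac{2\mu}q\|e'\|^2.$$

The inverse of $I-\frac1{2q}\mathbf 1\mathbf 1^\top$ is $I+\frac1q\mathbf 1\mathbf 1^\top$. By Cauchy–Schwarz, it is therefore enough to show that

$$\eta\Big[\frac{\sum_ja_j^2+\frac1q(\sum_ja_j)^2}{\chi(\mu)}+\frac{q\Delta^2}{2\mu}\Big]\le1.\tag{10}$$

Let $t_j$ be the time in (7) belonging to group $j$, and set $\tau_j=\ell(t_c-t_j)$. Then $\sum_j\tau_j=0$, and $a_j$ lies between $0$ and $\tau_j$. Consequently,

$$\frac1q\Big(\sum_ja_j\Big)^2=\frac1q\Big(\sum_j(\tau_j-a_j)\Big)^2\le\sum_j(\tau_j-a_j)^2\le\sum_j(\tau_j^2-a_j^2).$$

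Moreover, $\sum_j\tau_j^2=\ell^2\frac{q^2-1}{12q}=\ell^2\big(q\kappa+\frac{q-1}{4q}\big)$. So the left side of (10) is at most

$$\eta\ell^2\Big(\frac{q\kappa}{\chi(\mu)}+\frac{q+1}{4q\mu}\Big),$$

which is at most $1$ by (8). □

### Proof of Lemma 3.5

Initially all weights equal $v=1/N$. We have $v r_j-\beta_j=v\langle\gamma_j,u_j\rangle$ and $z(g)=\eta vq\,u_0=u_0$. By convexity, $\|\hat g_j\|^2\le v\|\gamma_j\|^2+(1-v)\|g_j\|^2$. Substituting $u_j=-\gamma_j$ for $j\ge1$ and the definition of $\gamma_0$ gives

$$\Phi(g)\le v\Big[-\frac12\sum_{j\ge1}\|g_j-\gamma_j\|^2+\sum_{j\ge1}\langle g_j-\gamma_j,u_0\rangle-\frac q2\|u_0\|^2\Big]=-\frac v2\sum_{j\ge1}\|g_j-\gamma_j-u_0\|^2\le0.$$

Now suppose that all weights equal $1$. Evaluate $\Phi(g)\le0$ at $g_j=u_0-u_j$ and apply the second inequality in (6):

$$\sum_{j=0}^q\varphi_j(u_0)\le r_0+\sum_{j\ge1}\Big(r_j+\frac12\|u_0-u_j\|^2\Big)\le\sum_{j=0}^q\beta_j-\frac12\sum_{j\ge1}\|P_j\|^2-\frac\eta2\|P\|^2.\tag{11}$$

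For each $j$, the initial weight and the subsequent increments sum to $1$. Average the first inequality in (6) with these coefficients, taking the primed triple at $x$. For $j\ge1$ this yields

$$\beta_j+\langle P_j,x\rangle\le\varphi_j(x)+\langle P_j,\nabla\varphi_j(x)\rangle-\tfrac12\|\nabla\varphi_j(x)\|^2\le\varphi_j(x)+\tfrac12\|P_j\|^2.$$

For $j=0$, the subgradient inequality gives $\beta_0+\langle P_0,x\rangle\le\varphi_0(x)$. Thus the right side of (11) is at most

$$\sum_{j=0}^q\varphi_j(x)-\langle P,x\rangle-\frac\eta2\|P\|^2\le\sum_{j=0}^q\varphi_j(x)+\frac{\|x\|^2}{2\eta}.$$

Multiplying by $L/q$ proves the claim. □

### Proof of Theorem 3.6

For $S\ge12$ we have $N\ge1$. Since $c_q^2\ge\pi^2/96$, we also have $\ln N\le2\ln S+2$. Hence $c_q\sqrt{2N}+\ln N\le S-3$, and Lemma 3.3 gives $\theta(S-3)=1$.

After the last round, every weight is at least $\theta(S-\frac52)=1$. Lemmas 3.4 and 3.5 now give the result. □

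## Appendix C: Proofs for Section 4

Symbols other than $n,q,b,\kappa,\chi,m,c_q$ and those of Section 4 are local to this appendix.

### Proof of Lemma 4.1

**Step 1: reduction to $b=1$.** Form a bipartite multigraph with left vertices $1,\dots,M-q$ and right vertices $q+1,\dots,M$. For each component and each pair $s<s'$ of its consecutive visits, add an edge from $s$ to $s'$. Every component occurs exactly once in each pad, so the graph is $b$-regular. By Kőnig's theorem, a $b$-regular bipartite multigraph is a disjoint union of $b$ perfect matchings.

Each matching partitions the positions into $q$ increasing paths from the left pad to the right pad. Viewing the paths as components gives a schedule with $b=1$.

The original gaps are the nonempty intervals among the following:

- $(s,s')$, once for each edge;
- $[1,s)$ for each $s\le q$, taken $b$ times;
- $(s,M]$ for each $s>M-q$, taken $b$ times.

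Thus $\mathcal D$ is the average of the forms of the $b$ new schedules. We may assume $b=1$.

**Step 2: removing repetitions.** Suppose two adjacent positions visit the same component, and one of them is outside the pads. Delete that position. No gaps merge, no $\mathrm{var}_B$ increases, and $M$ decreases. So it suffices to treat the shorter schedule.

After repeating this, at most one adjacent repetition remains, at the junction of the pads when $M=2q$. Apart from this exception, each position $s<M$ is immediately followed by a gap of its own component. There are also $q-1$ initial gaps. Hence there are at least $M+q-3\ge M$ gaps.

The total size of the gaps is $(q-1)M$. By Cauchy–Schwarz, $\sum_B1/|B|\ge M/(q-1)$. Therefore

$$\sum_B\Big(|B|-\frac1{|B|}\Big)\le\frac{Mq(q-2)}{q-1}.\tag{12}$$

**Step 3: reduction to monotone $\xi$.** Let $\Pi_i$ average a vector over each gap of $i$ and leave its other entries unchanged. Then $\mathcal D(\xi)=\sum_i\|\xi-\Pi_i\xi\|^2$, which is convex and $2q$-smooth.

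A projected gradient step of size $1/(2q)$ replaces $\xi$ by $\frac1q\sum_i\Pi_i\xi$ and then resets the pads to $1$ and $0$. Both operations preserve nonincreasing sequences with values in $[0,1]$. The values of projected gradient descent converge to the constrained minimum, so it suffices to treat nonincreasing $\xi$. (A related monotonicity principle underlies spectral seriation; see Atkins et al., 1998.)

**Step 4: double counting.** Let

$$H=\sum_B\frac1{|B|}\sum_{\substack{s<s'\\ s,s'\in B}}(\xi_s-\xi_{s'}).$$

In a gap of size $l$, the coefficient of the $j$-th entry is $(l+1-2j)/l$. These coefficients sum to zero, and their squares sum to $(l-1/l)/3$. Cauchy–Schwarz and (12) give

$$H^2\le\frac{Mq(q-2)}{3(q-1)}\,\mathcal D(\xi).\tag{13}$$

For $q\le t\le M-q$, let $t-a_i$ be the last visit of $i$ at or before $t$, and let $t+1+a_i'$ be its next visit. Put $\psi(a,a')=aa'/(a+a')$, with $\psi(0,0)=0$. Expanding each difference in $H$ into consecutive drops gives

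$$H=\sum_{t=q}^{M-q}(\xi_t-\xi_{t+1})\sum_{i=1}^q\psi(a_i,a_i').$$

For each $t$, the $a_i$ are distinct nonnegative integers, and so are the $a_i'$. The function $\psi$ is continuous and nondecreasing in each argument. Its mixed derivative $2aa'/(a+a')^3$ is nonnegative.

Replacing both lists by their ranks $0,\dots,q-1$ therefore cannot increase the inner sum. Neither can exchanging two equally ordered pairs so that they become oppositely ordered. Hence

$$\sum_i\psi(a_i,a_i')\ge\sum_{l=0}^{q-1}\psi(l,q-1-l)=\frac{q(q-2)}6.$$

The drops are nonnegative and sum to $1$, so $H\ge q(q-2)/6$. Combining this with (13) proves the lemma. □

### Proof of Theorem 4.2

Theorem 3.6 gives the upper bound. For the lower bound, $\mathcal E_{n,q}$ is nonincreasing in $S$, so it suffices to treat $S=J^2$ with $J\to\infty$.

Fix $\delta\in(0,1)$. Constants in $O(\cdot)$, and the meaning of "large $J$", depend only on $\delta$. Divide the rounds into $J$ phases of $qJ$ rounds. Write $(j,s)$ for round $s$ of phase $j$. Enlarge the batches if necessary so that each has size exactly $b$.

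**Step 1: parameters.** These do not depend on the method.

*Case $q\ge3$.* Let $c=\int_\delta^1\sqrt m$. The integrand in (2) is at most $1$, so $c\ge c_q-\sqrt\delta$. Define $v:[0,1]\to[\delta,1]$ by

$$v(0)=\delta,\qquad v'\sqrt{m(v)}=c.$$

Then $v(1)=1$. Put

$$U=\frac{v'}{2v},\qquad V=\frac{v'}{\chi(v)},\qquad W=\frac Uq+\kappa V=2c\sqrt{m(v)}.$$

Differentiation gives $W'=v'^2m'(v)$. We also have $v'W=2c^2$ and $c^2=vU^2/q+\kappa\chi(v)V^2/2$. These imply

$$W'=-\frac{U^2}q-\kappa(1-v)V^2,\qquad (vW)'=c^2+\frac\kappa2v^2V^2.\tag{14}$$

The pair $(1/q,\kappa)$ lies in the compact set $[0,\frac13]\times[\frac1{54},\frac1{12}]$. Hence $1/V$, and $v,U,V$ together with their first two derivatives, are all $O(1)$. Let $v_j,U_j,V_j$ denote values at $j/J$.

*Case $q\le2$.* Set $U_1=1/\delta$ and $U_{j+1}=U_j-U_j^2/J$. These numbers are positive for large $J$.

In both cases, define

$$\gamma_j=\frac{U_j}S\quad(1\le j\le J),\qquad\gamma_0=\gamma_{J+1}=0,\qquad \Sigma_j=q(\gamma_j-\gamma_{j-1})+qJ\gamma_{j-1}^2.$$

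For $q\ge3$, set

$$C=\frac{q^2\kappa}{J+2},\qquad\lambda_j=\frac{q^2\kappa V_j}S,\qquad\alpha_1=1,\qquad\alpha_j=\frac{\lambda_{j-1}-\Sigma_j}{\lambda_j}\quad(2\le j\le J).$$

By Taylor's formula and the first identity in (14), for $2\le j\le J$,

$$\alpha_j-1=\frac{W(\frac{j-1}J)-W(\frac jJ)-U_{j-1}^2/(qJ)}{\kappa V_j}=\frac{(1-v_j)V_j}{J}+O(J^{-2}).\tag{15}$$

In particular, $0<\alpha_j\le2$ for large $J$.

For $q\le2$, set $\lambda_j=0$ and $\alpha_j=1$, and omit all terms involving $C$ below. In this case $\Sigma_j=0$ for $2\le j\le J$.

With $\Lambda=\lambda_1+q\gamma_1$, both cases satisfy

$$\Sigma_1+\alpha_1\lambda_1=\Lambda,\qquad \Sigma_j+\alpha_j\lambda_j=\lambda_{j-1}\quad(2\le j\le J).\tag{16}$$

Finally, let

$$\rho^2=qS\max_j\alpha_j^2+6q(J+1)=qS\,(1+O(1/J)).$$

**Step 2: the instance.** We first define it for given batches $I_{j,s}$ and given orthonormal vectors $e_{j,s}$ and $p_1,\dots,p_{J+1}$. Step 3 shows that these can be fixed during the run. Write

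$$x_{j,s}=\langle e_{j,s},x\rangle,\qquad y_j=\frac{\langle p_j,x\rangle}{\sqrt{6q}}.$$

*The quadratic part.* For $q\le2$, put $Q_i=0$. For $q\ge3$, place a fixed partition into $q$ batches before and after the batches of phase $j$. This gives a schedule of length $q(J+2)$. The pads are not queries. Associate with this schedule the vector

$$\xi^j(x)=(\underbrace{\alpha_jy_j,\dots,\alpha_jy_j}_{q},\ x_{j,1},\dots,x_{j,qJ},\ \underbrace{y_{j+1},\dots,y_{j+1}}_{q}).$$

Give a gap $B$ the weight $\omega_B=\omega_j\in[0,1]$ if it meets the right pad, and $\omega_B=1$ otherwise.

To choose $\omega_j$, consider the minimum of the weighted form $\mathcal D$ with pad values $1$ and $0$. Clipping entries to $[0,1]$ does not increase any variance. So the minimum is attained in the unit cube and is continuous in $\omega_j$. It equals $0$ at $\omega_j=0$, and it is at least $C$ at $\omega_j=1$ by Lemma 4.1. Choose the smallest $\omega_j$ for which it equals $C$. This choice depends only on the batches of phase $j$.

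Define

$$Q_i(x)=\frac12\sum_{j=1}^J\ \sum_{B\text{ gap of }i\text{ in phase }j}\omega_B\,\mathrm{var}_B(\xi^j(x)).$$

Variances are invariant under shifts and homogeneous of degree two. Therefore

$$\frac1b\sum_iQ_i(x)\ge\frac C2\sum_{j=1}^J(\alpha_jy_j-y_{j+1})^2.\tag{17}$$

For any given $y_1,\dots,y_{J+1}$, equality holds for suitable values $x_{j,s}$ between $\alpha_jy_j$ and $y_{j+1}$.

*The maximum part.* Let $\nu_{ij}$ be the number of queries to component $i$ in phase $j$, with $\nu_{i0}=0$. Put

$$\sigma_{ij}=\gamma_j-\gamma_{j-1}+\nu_{i,j-1}\gamma_{j-1}^2\qquad(1\le j\le J+1).$$

We have $\sum_i\nu_{ij}=bqJ$ and $\nu_{ij}\le qJ$ in each phase, and $U_j-U_{j-1}=O(1/J)$. Hence

$$\frac1b\sum_i\sigma_{ij}=\Sigma_j,\qquad\sum_j\sigma_{ij}^2=O(q^2/S^2).\tag{18}$$

For each round $(j,s)$ that queries $i$, define the affine function

$$\ell^i_{j,s}=-\gamma_jx_{j,s}+\sum_{j'\le j}\sigma_{ij'}y_{j'}-\sum_{\substack{(j',s')<(j,s)\\ i\in I_{j',s'}}}\gamma_{j'}^2.$$

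Add one last function,

$$\ell^i_\infty=\sum_{j=1}^{J+1}\sigma_{ij}y_j-\sum_{j=1}^J\nu_{ij}\gamma_j^2.$$

Let $G_i(x)$ be the Moreau envelope of the maximum of these functions, taken in the variables $(x_{j,s})_{i\in I_{j,s}}$ and $(\sqrt q\,y_j)_j$.

*The components.* Set $h=0$ and

$$f_i(x)=G_i(x)+Q_i(x)-\frac\Lambda q\,y_1+\frac\delta2(\|x\|-\rho)_+^2.\tag{19}$$

The function $G_i+Q_i$ is convex and $1$-smooth in the list formed by the variables of $G_i$ and the entries in the gaps of $i$. Each $x_{j,s}$ occurs at most once in that list. Each $y_j$ contributes at most $(q+4q+q)y_j^2=\langle p_j,x\rangle^2$ to its squared norm. So the linear map from $x$ to the list has norm at most $1$.

The last term of (19) is $\delta/2$ times the squared distance to a ball. Hence $f_i$ is convex and $(1+\delta)$-smooth.

*Location of a minimizer.* By (18) and Property 2, $\|\nabla F(0)\|=O(\sqrt q/S)$. If $\|x\|\ge(1+\delta)\rho$, the last term of (19) is at least $\delta^3\rho\|x\|/4$. Since the other terms are convex and $\rho\ge\sqrt{qS}$, for large $J$ such a point satisfies

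$$F(x)\ge F(0)-\|\nabla F(0)\|\,\|x\|+\frac{\delta^3\rho}4\|x\|>F(0).$$

Thus Assumption 2.1 holds with $L=1+\delta$ and $R=(1+\delta)\rho$.

**Step 3: answering the queries online.** Take $d=2qS+J+2$. Choose the directions at the following times:

- $p_j$ at the start of phase $j$;
- $e_{j,s}$ after seeing the query of round $(j,s)$;
- $p_{J+1}$ after seeing the output $\hat x$.

Each is a unit vector orthogonal to all earlier directions and to all points the method has produced so far.

Let $x$ be the query of round $(j,s)$, and let $i\in I_{j,s}$. However the run continues,

$$x_{j',s'}=0\ \text{ for }(j',s')\ge(j,s),\qquad y_{j'}=0\ \text{ for }j'>j.$$

We check that $f_i(x)$ and $\nabla f_i(x)$ depend only on data already fixed. This is clear for the last two terms of (19).

Every gap of $i$ lies entirely before or entirely after the current position. Earlier gaps and their weights are already determined. All entries in later gaps vanish, so those gaps contribute nothing to the value or gradient of $Q_i$.

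Let $G_i'$ be the envelope formed from the affine functions up to and including $\ell^i_{j,s}$. It is already determined. Let $u$ be the minimizer in its definition at the query. By Property 2, the $(j,s)$-coordinate of $u$ lies in $[0,\gamma_j]$. Its later round coordinates vanish, as do those belonging to $y_{j'}$ for $j'>j$. Every later affine function $\ell$, including $\ell^i_\infty$, therefore satisfies

$$\ell(u)-\ell^i_{j,s}(u)\le\gamma_ju_{j,s}-\gamma_j^2\le0.$$

It follows that $G_i(x)\le G_i'(x)$. Since $G_i\ge G_i'$ everywhere and both are differentiable, their values and gradients agree at $x$.

The adversary can thus answer every query consistently with the final instance (19). The output satisfies $y_{J+1}(\hat x)=0$.

**Step 4: the value of the output.** We have $qF=\frac1b\sum_if_i$. Apply Property 2 to $\ell^i_\infty$, and use (17), (18) and the inequality $\frac C2X^2\ge\lambda_jX-\lambda_j^2/(2C)$. At $\hat x$ this gives

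$$qF(\hat x)\ge\sum_{j=1}^J\Big[\Sigma_jy_j+\lambda_j(\alpha_jy_j-y_{j+1})-qJ\gamma_j^2-\frac{\lambda_j^2}{2C}\Big]-\Lambda y_1-O(q^2/S^2).$$

By (16) and $y_{J+1}=0$, all terms involving $y$ cancel. Therefore

$$qF(\hat x)\ge-qJ\sum_j\gamma_j^2-\sum_j\frac{\lambda_j^2}{2C}-O(q^2/S^2).\tag{20}$$

**Step 5: a comparison point.** Choose $x^\circ$ in the span of the directions with all $y_j=1$. Choose its coordinates $x_{j,s}$ between $\alpha_j$ and $1$ so that (17) is an equality. For $q\le2$, take them all equal to $1$. Then $\|x^\circ\|\le\rho$.

Telescoping gives $\sum_{j'\le j}\sigma_{ij'}=\gamma_j+\sum_{j'<j}\nu_{ij'}\gamma_{j'}^2$. Hence

$$\ell^i_\infty(x^\circ)=0,\qquad\ell^i_{j,s}(x^\circ)\le\gamma_j|\alpha_j-1|=O\big(1/(SJ)\big).$$

By Property 2,

$$qF(x^\circ)\le-\Lambda+\frac C2\sum_j(\alpha_j-1)^2+O\big(q/(SJ)\big).\tag{21}$$

**Step 6: the error.** Let $\Gamma=\frac Sq\big(F(\hat x)-F(x^\circ)\big)$.

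For $q\ge3$, subtract (21) from (20), insert (15), and replace Riemann sums by integrals. Applying the two identities in (14) in turn gives

$$\begin{aligned}\Gamma&\ge W(0)-\int_0^1\Big[\frac{U^2}q+\frac\kappa2\big(1+(1-v)^2\big)V^2\Big]-O(1/J)\\&=W(1)-\frac\kappa2\int_0^1v^2V^2-O(1/J)\\&=c^2+\delta W(0)-O(1/J).\end{aligned}$$

For $q\le2$, we have $1/U_{j+1}=1/U_j+1/(J-U_j)$ and $c_q^2=1/q$. The same subtraction gives

$$\Gamma\ge\frac1q\Big(U_1-\frac1J\sum_{j=1}^JU_j^2\Big)-O(1/J)=\frac{U_{J+1}}q-O(1/J)=\frac{c_q^2}{1+\delta}-O(1/J).$$

In both cases $\Gamma\ge c_q^2-2\sqrt\delta-O(1/J)$. Since $F(x^*)\le F(x^\circ)$ and $LR^2=(1+\delta)^3qS\,(1+O(1/J))$, we conclude that

$$S^2\,\mathcal E_{n,q}(S)\ge\frac{c_q^2-2\sqrt\delta}{(1+\delta)^3}-O(1/J).$$

The implied constant does not depend on $n$ or $q$. Letting $J\to\infty$ and then $\delta\to0$ proves the theorem. □
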